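# The Exact Tail Bound for Linear Combinations of $n$ Random Signs at Moderate Deviations

Claude

*Autonomous unpublished manuscript*

Let $U_1,\dots,U_n$ be independent symmetric signs, and let $M_n(\alpha)$ be the largest value of $P\{\sum\theta_iU_i\ge\alpha\}$ subject to $\sum\theta_i^2=1$. For $n\ge5$ and $1\le N\le 2n$, put $r=\max(0,\lceil (N-n)/3\rceil)$ and
$$W_N=2(U_1+\dots+U_r)+U_{r+1}+\dots+U_{N-3r}.$$

**THEOREM.** *There are absolute constants $\alpha_0,c_0>0$ such that, for $\alpha_0\le\alpha\le c_0\sqrt n$,*
$$M_n(\alpha)=\max_{1\le N\le 2n}P\{W_N\ge\alpha\sqrt N\}.$$

As $\alpha\to\infty$ with $\alpha/\sqrt n\to0$, there is a transition at $\alpha\sim(36n)^{1/6}$. Below it, equal non-zero coefficients are optimal. Above it, they fail at thresholds spaced about $2/\sqrt n$ apart, where doubled coefficients are needed. In the range of the theorem, this gives the exact size of Student's test under symmetry at each sample size.

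*Key words and phrases.* Probability inequality, Rademacher sums, Student's test, extremal problem.

## 1. Introduction

Write $T_n(\theta)=\theta\cdot U$ for a unit vector $\theta\in R^n$. Efron (1969) observed that the tails of these sums govern the size of Student's test when the observations are only assumed symmetric. Geometrically, $2^nM_n(\alpha)$ is the largest number of vertices of the cube $[-1,1]^n$ in a half-space at distance $\alpha$ from its center.

Eaton (1974) bounded $M_n(\alpha)$ by a function of $\alpha$ alone. Writing $\bar\Phi$ for the normal tail, Pinelis (1994) obtained the bound $(2e^3/9)\bar\Phi(\alpha)$, and Bentkus and Dzindzalieta (2015) found the best constant, $3.178\ldots$. Pinelis (2012) proved $M_n(\alpha)\le(1+C/\alpha)\bar\Phi(\alpha)$. Yu (2025) proved that $E(T_n(\theta)-u)_+$ is at most its normal counterpart for large $u$.

Few exact values are known. The theorem of Keller and Klein (2022) gives $M_n(\alpha)=\frac14$ for $n\ge2$ and $1<\alpha\le\sqrt2$. It was long conjectured that the maximum is attained with all non-zero coefficients equal. Zhubr (2012) disproved this for fixed $n$, at thresholds $\alpha\sim\sqrt n$. Pinelis (2015) disproved the version in which $n$ is unrestricted, which is attributed to Edelman, and asked whether two non-zero values always suffice in that version.

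Here we determine $M_n(\alpha)$ and all extremal events for fixed $n$ and $\alpha_0\le\alpha\le c_0\sqrt n$. Two values suffice, and their ratio can be taken to be $2$ (Theorem 1). Theorem 2 locates the point at which the second value becomes necessary. The constants $\alpha_0$ and $c_0$ are not computed, and Pinelis's question for bounded $\alpha$ is not settled.

The proof has three steps. Exponential tilting, used for this problem by Pinelis (2012), and Fourier analysis show that a rescaled maximizer is within $o(1)$ of an integer vector. Next we show that rounding to that vector loses no probability. Finally, an exchange argument identifies the integers.

Throughout, we consider an arbitrary sequence of pairs $(n,\alpha)$ with
$$\alpha\to\infty,\qquad \alpha/\sqrt n\to0. \tag{1.1}$$
The symbols $O$, $o$ and $\sim$ refer to this sequence. A statement which eventually holds along every such sequence holds in a range $\alpha_0\le\alpha\le c_0\sqrt n$. We take $\theta_i\ge0$, write $|\cdot|$ for the Euclidean norm, and use $c,C$ for positive constants.

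We need a variant of Beurling's majorant. Let $\Lambda(t)=(1-4|t|)_+$. Let $J(t)=\pi t(1-|t|)\cot\pi t+|t|$ for $|t|<1$, and $J(t)=0$ otherwise. Note that $J(t)=O((1-|t|)^2)$.

**LEMMA 1.** *There are $a>0$ and an integrable $w\ge0$ such that $w+1_{[0,\infty)}$ is continuous and*
$$\int w(y)e^{-2\pi ity}dy=\frac{J(t)-1}{2\pi it}+\tfrac12(1-|t|)_+-2a\Lambda(t)+a\Lambda(|t|-1). \tag{1.2}$$
*In particular, $\int w=\frac12-2a$.*

**PROOF.** Put $w_0(0)=0$ and $w_0(y)=\pi^{-2}\sin^2(\pi y)\,b(y)$, where
$$b(y)=\frac1y-\sum_{j\ge1}\frac1{(y+j)^2}\quad(y>0),\qquad b(y)=\frac1y+\sum_{j\ge0}\frac1{(y-j)^2}\quad(y<0).$$
Then $2(w_0+1_{[0,\infty)})-1$ is Beurling's entire function, and the transform of $w_0$ is (1.2) with $a=0$; see Vaaler (1985). Comparing the sums with integrals gives $b(y)\ge\frac12(1+|y|)^{-2}$. Hence
$$w(y)=w_0(y)-a\sin^2(\pi y)\left(\frac{\sin(\pi y/4)}{\pi y/4}\right)^2$$
is non-negative for small $a$, and its transform is (1.2). ∎

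## 2. An asymptotic inequality

Define
$$\tanh\mu=\alpha/\sqrt n,\qquad \sigma=\mu\sqrt n,\qquad \lambda=\max(\mu,6/\sigma^2).$$
Thus $\sigma\sim\alpha$ and $\lambda\to0$. Let $p_0$ be the centered normal density with variance $V_0=\sigma^2/\cosh^2\mu$, and set
$$g=\int_0^\infty e^{-y}p_0(y)\,dy\sim\frac1{\sigma\sqrt{2\pi}},\qquad B=g\,e^{-\sigma\alpha}\cosh^n\mu .$$
The concave quadratic $G(\ell)=\ell-\sigma^2(\ell^2-\mu^2)/12$ is maximized over $\ell\ge\mu$ at $\lambda$. It satisfies
$$\lambda/2\le G(\lambda)\le\lambda,\qquad G(\lambda)-G(\ell)\ge(\ell-\lambda)^2/(2\lambda)\quad(\ell\ge\mu). \tag{2.1}$$

Given $\theta$, put $u=\sigma\theta$, $Y=u\cdot U-\sigma\alpha$, $\ell^2=\sigma^{-2}\sum u_i^4$, and
$$A=\sum_1^n(u_i^2-\mu^2)^2=\sigma^2(\ell^2-\mu^2),\qquad \Delta=n\log\cosh\mu-\sum_1^n\log\cosh u_i .$$
The event $\{T_n(\theta)\ge\alpha\}$ is $\{Y\ge0\}$. Under $\tilde P$, let the signs be independent with means $\tau_i=\tanh u_i$. For every event $H$,
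$$P(H)=K\,\tilde E[e^{-Y};H],\qquad K=Be^{-\Delta}/g. \tag{2.2}$$

Since $\sum u_i^2=n\mu^2$, we have $\sum f(u_i^2)=nf(\mu^2)+O(A)$ whenever $f''$ is bounded on $[0,\infty)$. As $\sigma\alpha=n\mu\tanh\mu$, the mean and variance of $Y$ under $\tilde P$ satisfy
$$\tilde EY=O(A),\qquad V=V_0+O(A). \tag{2.3}$$
The second derivative of $\log\cosh\sqrt v$ is negative and equals $-\frac16$ at $0$. Therefore
$$\Delta\ge c\sum\frac{(u_i^2-\mu^2)^2}{1+u_i^2}. \tag{2.4}$$
Call a sequence of vectors $\theta$ *regular* if $A\to0$. In that case $\max u_i\to0$, $\ell\to0$ and $\Delta=(1+o(1))A/12$.

Let $\chi(\xi)=\tilde Ee^{i\xi Y}$ and $\rho(\xi)=\sum(1-\tau_i^2)\sin^2(u_i\xi)$. Then $|\chi|\le e^{-\rho/2}$, and $\sqrt\rho$ is even and subadditive.

**LEMMA 2.** *Suppose $\theta$ is regular.*

(i) *For fixed $\varepsilon\in(0,1)$,*
$$\int_{|\xi|\le(1-\varepsilon)\pi/\ell}|\chi(\xi)-e^{-V_0\xi^2/2}|\,d\xi=o((A+\lambda)/\sigma).$$

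(ii) *Let $I$ be a closed interval of length $\pi/(2\ell)$, and let $\xi_0$ minimize $\rho$ on $I$. Uniformly in $I$,*
$$\int_I|\chi|\le\frac{\sqrt{2\pi}}{\sigma}\left(e^{-\rho(\xi_0)/2}+o(1)\right),$$
*and the points with $|\xi-\xi_0|>\sigma^{-1/2}$ contribute $o(1/\sigma)$.*

**PROOF.** By Markov's inequality, the indices with $u_i>\ell/(1-\varepsilon/2)$ carry at most the fraction $(1-\varepsilon/2)^2$ of $\sum u_i^2$. The remaining indices give
$$\rho(\xi)\ge c_\varepsilon\sigma^2\xi^2,\qquad|\xi|\le(1-\varepsilon)\pi/\ell. \tag{2.5}$$
For $|\xi|\le1$, Taylor's formula for $\log\cosh(u_i+iu_i\xi)$ and (2.3) give
$$\log\chi(\xi)+V_0\xi^2/2=O(A|\xi|+\sigma^2\ell^2|\xi|^3).$$
By (2.5), the integral in (i) is therefore $O((A+\ell^2)/\sigma^2+e^{-c\sigma^2})$. This suffices because $\ell^2=\mu^2+A/\sigma^2$ and $\lambda\ge6/\sigma^2$.

For $\xi\in I$, subadditivity gives $4\rho(\xi)\ge\rho(\xi-\xi_0)\ge c\sigma^2(\xi-\xi_0)^2$. This proves the last assertion of (ii). The other points of $I$ are also negligible if $\rho(\xi_0)>\sigma$. Otherwise $\rho\le4\sigma$ at those points, so $\rho''\ge2V-4\rho\ge(2-o(1))\sigma^2$ there. Since $\xi_0$ is a minimizer on $I$,
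$$\rho(\xi)\ge\rho(\xi_0)+(1-o(1))\sigma^2(\xi-\xi_0)^2$$
at those points. Integration completes the proof. ∎

**LEMMA 3.** *Let $m$ have non-negative integer entries, and put $\theta=m/|m|$ and $h=\sigma/|m|$. Suppose $h\sim\ell\sim\lambda$ and $A=O(\lambda)$. If $k\equiv|m|^2\pmod2$ and $\gamma=k-\alpha|m|$ is bounded, then*
$$P\{m\cdot U\ge k\}=B\,(1+G(\ell)-\lambda\gamma+o(\lambda)).$$

**PROOF.** The values of $Y$ lie in $h(\gamma+2\mathbb Z)$. Inversion over $|\xi|\le\pi/(2h)$ and Lemma 2(i) give
$$\tilde P\{Y=y\}=2h\,(p_0(y)+o(\lambda/\sigma))$$
uniformly on this lattice. By the midpoint rule, whose error here is $O(h^2/\sigma)$,
$$\tilde E[e^{-Y};Y\ge h\gamma]=\int_{h(\gamma-1)}^\infty e^{-y}p_0(y)\,dy+o(\lambda/\sigma)=g\,(1+h(1-\gamma)+o(\lambda)).$$
Now apply (2.2). ∎

**PROPOSITION 1.** $M_n(\alpha)\ge B\,(1+G(\lambda)+o(\lambda))$.

**PROOF.** Put $N_0=\sigma^2/\lambda^2\le n$ and $k=\lfloor\alpha\sqrt{N_0}\rfloor$. Let $N$ be the largest integer not exceeding $k^2/\alpha^2$ which has the parity of $k$. Then
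$$0\le N_0-N=O(1/\lambda),\qquad0\le k-\alpha\sqrt N=O(\lambda). \tag{2.6}$$
For the vector with $N$ ones, $\ell=h=\sigma/\sqrt N$ and $\sigma^2(\ell^2-\lambda^2)=O(\lambda^3)$. Hence $A=O(\lambda)$ and $G(\ell)=G(\lambda)+o(\lambda)$, and Lemma 3 applies. ∎

**PROPOSITION 2.** *Suppose $\theta$ is regular. Let $\xi_0$ minimize $\rho$ on $[3\pi/(4\ell),5\pi/(4\ell)]$, and put $q=\Lambda(\ell\xi_0/\pi-1)e^{-\rho(\xi_0)/2}$. Then*
$$\log\frac{P\{Y\ge0\}}B\le G(\ell)-4a\ell(1-q)+o(A+\ell+\lambda). \tag{2.7}$$

**PROOF.** The function $f(y)=e^{-y}1_{\{y\ge0\}}+w(y/(2\ell))$ is continuous and majorizes its first term. With $t=\ell\xi/\pi$, its Fourier transform is
$$\hat f(\xi)=\frac1{1+i\xi}+\frac{J(t)-1}{i\xi}+\ell\left[(1-|t|)_+-4a\Lambda(t)+2a\Lambda(|t|-1)\right].$$
This is integrable and bounded by $1+\ell$, and $\tilde Ef(Y)=(2\pi)^{-1}\int\hat f\chi$.

Fix $0<\varepsilon<\frac14$. By Lemma 2(i), the range $|t|\le1-\varepsilon$ contributes
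$$\int fp_0+o((A+\lambda)/\sigma)\le g\,[1+(1-4a)\ell+o(A+\ell+\lambda)].$$
For $|t|>1-\varepsilon$,
$$|\hat f(\xi)|\le\xi^{-2}+C\varepsilon\ell\,1_{\{|t|\le1\}}+2a\ell\Lambda(|t|-1).$$
Apply Lemma 2(ii), dividing the line into intervals of length $\pi/(2\ell)$ for the first term. Counting both signs of $\xi$, the three terms contribute at most $O(\ell^2g)$, $C\varepsilon\ell g$ and $(4aq+o(1))\ell g$. Since $\varepsilon$ is arbitrary, (2.2) gives (2.7). ∎

**PROPOSITION 3.** *We have $M_n(\alpha)=B\,(1+G(\lambda)+o(\lambda))$. If $\theta$ attains $M_n(\alpha)$, then $A=O(\lambda)$ and*
$$u=h(m+d),\qquad h\sim\lambda,\qquad|d|\to0,$$
*where $m$ has non-negative integer entries. If $N=|m|^2$ and $N_1$ is the number of entries of $m$ equal to $1$, then*
$$N_1\sim N\sim\sigma^2/\lambda^2,\qquad h\max m_i\to0. \tag{2.8}$$

**PROOF.** Eventually $B\le P\{Y\ge0\}\le K$, so $\Delta=O(\log\sigma)$. By (2.4), $A=O(\log^2\sigma)$, and thus $\ell\to0$. Since $\sum u_i^3\le\sigma^2\ell$, the Berry–Esseen error for $Y$ under $\tilde P$ is $O(\ell/\sigma)=o(1/\sigma)$. With (2.3), this gives $\tilde E[e^{-Y};Y\ge0]\sim g$. Hence $\Delta\to0$ by (2.2), and $\theta$ is regular.

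Now (2.7) gives $A\le13\ell+\lambda$ eventually. If $\ell>2\lambda$, then $\frac34\sigma^2\ell^2\le A\le14\ell$, so $\ell<4\lambda$. Thus $\ell$ and $A$ are $O(\lambda)$. Comparing (2.7) with Proposition 1 and (2.1), we obtain the formula for $M_n(\alpha)$, together with $\ell\sim\lambda$ and $q\to1$.

It follows that $h=\pi/\xi_0\sim\lambda$ and $\sum\sin^2(\pi u_i/h)\to0$. Let $m_i$ be the integer nearest to $u_i/h$. Then $|d|\to0$, and both $\sum m_i^2$ and $\sum m_i^4$ are asymptotic to $\sigma^2/\lambda^2$. Since $m_i^4-m_i^2\ge3m_i^2$ when $m_i\ge2$, we get $N_1\sim N$. The last assertion follows from $\max u_i\to0$. ∎

## 3. Reduction to integer coefficients

Fix a maximizer $\theta$, with the notation of Proposition 3. Let $S=\{i:m_i=1\}$, and let $\bar d$ be the average of the $d_i$ over $S$. Since $|\bar d|\,|m|=O(|d|)$, we may replace $h$ by $h(1+\bar d)$ and assume that
$$\sum_{i\in S}d_i=0,\qquad\text{whence}\qquad m\cdot d=o(\sqrt N\,|d|). \tag{3.1}$$

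Put $L=m\cdot U$ and $D=d\cdot(U-\tau)$. Choose $k\equiv N\pmod 2$ so that
$$\eta=k+d\cdot\tau-\alpha|m+d|\in(-1,1].$$
Then, using (2.3) for the second relation,
$$Y=h(\eta+L-k+D),\qquad m\cdot\tau=k+O(1). \tag{3.2}$$
Let $\gamma=k-\alpha\sqrt N$. We have $|m+d|-|m|=\theta\cdot d+O(|d|^2/\sqrt N)$ and $\alpha\theta=u\tanh\mu/\mu$. Therefore
$$\eta-\gamma=\sum d_i\left(\tanh u_i-u_i\frac{\tanh\mu}\mu\right)+O(\lambda|d|^2)=O(\sqrt A\,|d|+\lambda|d|^2)=o(|d|). \tag{3.3}$$

The vector $u'=\sigma m/|m|$ satisfies $|u'-u|\le2h|d|$, so its value of $\sqrt A$ differs from that of $u$ by $o(\lambda)$. Lemma 3 thus applies to $m$ and gives
$$P\{L\ge k\}\le B\,(1+G(\lambda)-\lambda\gamma+o(\lambda)). \tag{3.4}$$

Split the indices into sets $I_1,I_2$, each containing at least $N/3$ members of $S$. Under $P_\nu$, let the signs be independent with mean vector $\nu$.

**LEMMA 4.** *Suppose $\max|\nu_i|\le\frac12$ and $m\cdot\nu=m\cdot\tau$.*

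(i) *If $H$ depends only on the signs in one of $I_1,I_2$, then $P_\nu(H\cap\{L=l\})\le CP_\nu(H)/\sqrt N$ for every $l$. Consequently, for every vector $b$ and every $R>0$,*
$$P_\nu\{L=k,\ |b\cdot(U-\nu)|>R|b|\}\le C/(R^2\sqrt N).$$

(ii) *$P_\nu\{L=k\}\ge c/\sqrt N$, and $\tilde P\{L=k\}\sim2/\sqrt{2\pi N}$.*

(iii) *If $d\ne0$, then eventually $\tilde P\{D<-|d|/4\mid L=k\}\ge1/12$.*

**PROOF.** The characteristic function of each sign has modulus at most $\exp(-\frac38\sin^2\xi)$. Thus a sum of at least $N/3$ of them has no atom larger than $C/\sqrt N$. Conditioning on the other signs proves the first part of (i). The second follows by applying Chebyshev's inequality to each half of $b\cdot(U-\nu)$.

For (ii), invert over $|\xi|\le\pi/2$ and put $\xi=y/\sqrt N$. The integrand is dominated by $e^{-cy^2}$, and the central limit theorem applies because $\max m_i=o(\sqrt N)$. The mean of $L$ is $k+O(1)$. Its variance lies between $3N/4$ and $N$, and is asymptotic to $N$ when $\nu=\tau$. This proves (ii).

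For (iii), insert the factor $e^{isD/|d|}$ in the same inversion formula, with $s$ fixed. The integrand is now dominated by $e^{s^2-cy^2}$. Put $x_i=ym_i/\sqrt N$ and $z_i=sd_i/|d|$. Since $\max\tau_i\to0$, the integrand for fixed $y$ equals $\prod\cos(x_i+z_i)+o(1)$. For bounded $x$ and $z$,
$$\cos(x+z)=e^{-x^2/2-xz}\cos z+O(|x|(x^2+z^2)).$$
Here $\max|x_i|\to0$, and $\sum x_iz_i\to0$ by (3.1). So the integrand is $e^{-y^2/2}\prod\cos z_i+o(1)$.

Hence the conditional law of $D/|d|$ has the same subsequential limits as the law of $d\cdot U/|d|$ under $P$. By symmetry and the Paley–Zygmund inequality, the latter gives mass at least $3/32$ to $(-\infty,-\frac12]$. ∎

**PROPOSITION 4.** *We have $\gamma\to0$. Eventually $\gamma\ge0$ and*
$$\{T_n(\theta)\ge\alpha\}=\{L\ge k\}=\{L\ge\alpha\sqrt N\}.$$

**PROOF.** Let $H_+=\{Y\ge0,L<k\}$ and $H_-=\{Y<0,L\ge k\}$. These are the sign vectors gained and lost through the perturbation $d$. By (2.2),
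$$M_n(\alpha)-P\{L\ge k\}=P(H_+)-P(H_-)\le K\,[\tilde P(H_+)-\tilde P(H_-)]. \tag{3.5}$$

Write $D=D_1+D_2$ according to the split $I_1,I_2$. Put $\pi_0=\max_l\tilde P\{D_l\ge\frac12\}$, so that $\pi_0\le4|d|^2\to0$. On $H_+$ we have $L=k-2j$ and $D\ge2j-\eta\ge j$ for some $j\ge1$. Lemma 4(i) and the Cauchy–Schwarz inequality give
$$\tilde P(H_+)\le\frac C{\sqrt N}\sum_{l=1}^2\sum_{j\ge1}\tilde P\{D_l\ge j/2\}\le\frac{C|d|\sqrt{\pi_0}}{\sqrt N}. \tag{3.6}$$

We first locate $\gamma$. Let $\beta=\tilde P\{\eta+D<0\mid L=k\}$. By Lemma 4(ii), $K\tilde P\{L=k\}\sim2\lambda B$. Combining (3.4)–(3.6) with Proposition 1 yields
$$\gamma+2\beta\le o(1). \tag{3.7}$$
Suppose that $\gamma<0$ along a subsequence. Passing to a further subsequence, one of two cases occurs.

* If $\gamma$ stays away from $0$, then $\beta\to1$ by (3.3) and Lemma 4(i),(ii). This contradicts (3.7), since $\gamma\ge-1-o(1)$.
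* If $\gamma\to0$, then $\beta=1$ when $d=0$. When $d\neq0$, (3.3) and Lemma 4(iii) give $\beta\ge1/12$. Again (3.7) fails.

Thus $\gamma\ge0$ eventually. By (3.7) and (3.3), $\gamma\to0$ and $\eta\to0$. Since $m/|m|$ is an admissible vector,
$$P\{L\ge k\}\le P\{L\ge\alpha\sqrt N\}\le M_n(\alpha). \tag{3.8}$$

Next we show that $\pi_0=0$ eventually. The idea is that any large deviation producing a gain can be reversed and shrunk to produce a more probable loss. Comparisons of this kind for unconditioned Rademacher sums go back to Montgomery-Smith (1990).

Suppose $\pi_0=e^{-p}>0$ along a subsequence, so that $p\to\infty$. For an $l$ attaining $\pi_0$, let
$$x=\tilde E[U-\tau\mid D_l\ge\tfrac12].$$
Then $|x_i|\le2$ and $x\cdot d\ge\frac12$. Jensen's inequality and Hoeffding's lemma give
$$\pi_0e^{|x|^2}\le\tilde Ee^{x\cdot(U-\tau)}\le e^{|x|^2/2},$$
so $|x|^2\le2p$. By (2.8) and (3.1), the vector $x'=x-(x\cdot m/N_1)1_S$ satisfies
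$$x'\cdot m=0,\qquad x'\cdot d\ge\tfrac12,\qquad|x_i'|\le5,\qquad|x'|^2\le18p.$$

Lemma 4 applies to $\nu=\tau-x'/20$. We have $D\le d\cdot(U-\nu)-\frac1{40}$ and
$$\log(dP_\nu/d\tilde P)=\kappa+b\cdot(U-\nu).$$
Here $b_i=\tanh^{-1}\nu_i-\tanh^{-1}\tau_i$, so $|b|=O(\sqrt p)$. The relative entropy $\kappa$ satisfies
$$\kappa\le\sum\frac{(\nu_i-\tau_i)^2}{1-\tau_i^2}\le0.09p.$$
By Lemma 4, for a large constant $R$ the event
$$\{L=k,\ \ |d\cdot(U-\nu)|\le R|d|,\ \ |b\cdot(U-\nu)|\le R|b|\}$$
has $P_\nu$-probability at least $c/\sqrt N$. It is eventually contained in $H_-$, since $\eta\to0$ and $|d|\to0$. Therefore
$$\tilde P(H_-)\ge ce^{-p/4}/\sqrt N.$$
By (3.6), the right side of (3.5) is then negative, which contradicts (3.8).

Hence $\pi_0=0$, and $H_+$ is empty by (3.6). Now (3.5) and (3.8) force $H_-$ to be empty and give equality throughout (3.8). ∎

## 4. The exact bound

By Proposition 4, $m/|m|$ is itself a maximizer. We now take $h=\sigma/\sqrt N$. Then (2.3) gives
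$$\sum m_i\tanh(hm_i)=k+O(1). \tag{4.1}$$
If $X$ is bounded with values in $k+2\mathbb Z$, summing the inversion formula over $k,k+2,\dots$ gives, for any $h>0$,
$$P\{X\ge k\}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{Ee^{\zeta(X-k+1)}}{\sinh\zeta}\,d\xi,\qquad\zeta=h+i\xi. \tag{4.2}$$

**LEMMA 5.** *Replace a block of entries of $m$ by equally many non-negative integers with the same sum of squares. Suppose this sum is $O(b^2)$, where $b\ge1$ and $hb\to0$, and suppose the sum of fourth powers decreases by $\delta\ge cb^4$. Then, eventually, $P\{m\cdot U\ge k\}$ strictly increases.*

**PROOF.** Let $X$ and $X'$ be the signed sums over the old and new blocks, and let $X_0$ be the sum over the other entries. The odd moments of $X$ and $X'$ vanish, their variances agree, and $EX'^4-EX^4=2\delta$. Both have subgaussian tails on the scale $b$. Taylor's formula therefore gives
$$Ee^{\zeta X'}-Ee^{\zeta X}=\delta\zeta^4/12+O(b^6|\zeta|^6),\qquad\operatorname{Re}\zeta=h.$$

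Put $\xi=y/\sqrt N$, so that $\zeta=h(1+iy/\sigma)$. After division by $\delta h^4/12$, this difference tends to $1$ and is $O(1+y^6)$. Also, $h/\sinh\zeta$ tends to $1$ and has modulus at most $1$. Since $b^2=o(N)$, (4.1) and the proof of Lemma 4(ii) show that
$$Ee^{\zeta(X_0-k+1)}\big/Ee^{h(X_0-k+1)}\to e^{-y^2/2},$$
with modulus at most $e^{-cy^2}$. By dominated convergence, the difference of the two integrals (4.2) is eventually positive. ∎

Call $N$ *optimal* if $P\{W_N\ge\alpha\sqrt N\}=M_n(\alpha)$. Note that $W_N$ has variance $N$ and involves at most $n$ signs.

**THEOREM 1.** *There are absolute constants $\alpha_0,c_0>0$ such that, for $\alpha_0\le\alpha\le c_0\sqrt n$,*
$$M_n(\alpha)=\max_{1\le N\le2n}P\{W_N\ge\alpha\sqrt N\}. \tag{4.3}$$
*For every maximizing $\theta$, the event $\{T_n(\theta)\ge\alpha\}$ equals $\{W_N\ge\alpha\sqrt N\}$ for some optimal $N$, up to permutations and sign changes of the coordinates. Under* (1.1)*, every optimal $N$ satisfies*
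$$N\sim\min(n,\alpha^6/36). \tag{4.4}$$

**PROOF.** Suppose $m$ has an entry $b\ge3$, and put $j=\lceil(b^2-1)/3\rceil$. Form a block from this entry and $4j-b^2$ ones, which are available by (2.8). The block has at least $j$ entries, so it can be replaced by $j$ twos and some zeros. The sum of fourth powers decreases by
$$b^4-b^2-12j\ge b^4-5b^2-4\ge b^4/3.$$
By Lemma 5, this contradicts maximality.

The same lemma excludes a block $(2,0,0,0)$, which could be replaced by $(1,1,1,1)$. So the entries of $m$ lie in $\{0,1,2\}$, and $m$ has either no twos or at most two zeros. If there are $r$ twos, there are $n-N+3r$ zeros. Hence $r=\max(0,\lceil(N-n)/3\rceil)$. Since $N\le2n$ by (2.8), Proposition 4 proves the first two assertions.

Finally, apply Proposition 3 to the normalized coefficient vector of an optimal $W_N$. The entries of $u/h$ are of the form $0,z,2z$, and the value $z$ occurs. They are within $o(1)$ of integers, some of which equal $1$, so $z\to1$. Thus $m$ is the coefficient vector of $W_N$, and (2.8) gives (4.4). ∎

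The next result shows that the doubled coefficients cannot be dispensed with.

**THEOREM 2.** *Fix $\varepsilon\in(0,1)$ and an integer $j\ge1$. The following hold when $\alpha$ and $\sqrt n/\alpha$ are sufficiently large in terms of $\varepsilon$ and $j$.*

(i) *If $\alpha^6\le36(1-\varepsilon)n$, every optimal $N$ is less than $n$. Thus equal non-zero coefficients attain $M_n(\alpha)$.*

(ii) *If $\alpha^6\ge36(1+\varepsilon)n$, every optimal $N$ satisfies $|N-n|\le C_\varepsilon n/\alpha^2$.*

(iii) *If $\alpha^6\ge36(1+\varepsilon)n$ and $\alpha\sqrt{n+3j}$ is an integer with the parity of $n+j$, then $n+3j$ is the only optimal $N$. Thus $j$ twos and $n-j$ ones attain $M_n(\alpha)$, and no vector with equal non-zero coefficients does.*

**PROOF.** Part (i) follows from (4.4). In (ii) and (iii) we have $n\mu^3\ge6\sqrt{1+\varepsilon}$ and $\lambda=\mu$, and every optimal $N$ is asymptotic to $n$.

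We interpolate (4.2). For real $N\sim n$, $0\le r=o(n)$ and $y\sim\alpha\sqrt n$, put
$$\Psi(\zeta)=(N-4r)\log\cosh\zeta+r\log\cosh2\zeta-(y-1)\zeta-\log\sinh\zeta,$$
$$F(N,r,y)=\frac1{2\pi}\int_{-1/2}^{1/2}e^{\Psi(h+i\xi)}d\xi,$$
where $h\sim\mu$ now solves $(N-4r)\tanh h+2r\tanh2h=y$.

At $\xi=s/\sqrt N$, the function $e^{\Psi(h+i\xi)-\Psi(h)}$ tends to $e^{-s^2/2}$ and is dominated by $e^{-cs^2}$. Consequently $F>0$. For integer parameters with $y\equiv N\pmod2$, $F$ equals the corresponding tail probability up to a relative error $O(e^{-cn})$. The dependence of the contour on the parameters contributes only endpoint terms of the same order to derivatives of $\log F$. These errors are smaller than any power of $\mu$.

Let $\langle\cdot\rangle$ denote the average along the contour with weight $e^\Psi$. For fixed $p$, an expression $\zeta^p+O(|\zeta|^{p+1})$ has average $(1+o(1))\mu^p$, because $h\sqrt N\to\infty$. Hence
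$$\partial_y\log F=-\langle\zeta\rangle+O(e^{-cn})\sim-\mu, \tag{4.5}$$
$$\partial_r\log F=\langle\log\cosh2\zeta-4\log\cosh\zeta\rangle+O(e^{-cn})\sim-\mu^4. \tag{4.6}$$
Integration by parts gives $\langle\zeta\Psi'\rangle=-1+O(e^{-cn})$, and therefore
$$y\langle\zeta\rangle=N\langle\zeta\tanh\zeta\rangle+(1+o(1))\mu+O(r\mu^4).$$
Since $\log\cosh\zeta-\frac12\zeta\tanh\zeta=\zeta^4/12+O(|\zeta|^6)$, we obtain, for fixed $r$,
$$\begin{aligned}\frac d{dN}\log F(N,r,\alpha\sqrt N)&=\langle\log\cosh\zeta\rangle-\frac{y\langle\zeta\rangle}{2N}+O(e^{-cn})\\&=\frac{\mu^4}{12}\left(1-\frac6{n\mu^3}+o(1)\right).\end{aligned} \tag{4.7}$$
This derivative lies between $c_\varepsilon\mu^4$ and $(\frac1{12}+o(1))\mu^4$.

Now let $N\sim n$ be an integer, let $k\equiv N\pmod 2$, and suppose $\gamma=k-\alpha\sqrt N\in[0,2)$. When $N>n$, the number of twos in $W_N$ is $\lceil(N-n)/3\rceil$. Thus (4.5)–(4.7) give
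$$c_\varepsilon(\mu^4|N-n|+\mu\gamma)-o(\mu^4)\le\log\frac{F(n,0,\alpha\sqrt n)}{P\{W_N\ge k\}}\le C(\mu^4|N-n|+\mu\gamma)+o(\mu^4). \tag{4.8}$$

For the choice in (2.6), the right side is $O(\mu^2)$. An optimal $N$ therefore satisfies $|N-n|\le C_\varepsilon\mu^{-2}$, which proves (ii).

In (iii), the choice $N=n+3j$ has $\gamma=0$, and the right side of (4.8) is $O(\mu^4)$. An optimal $N$ therefore has $|N-n|=O(1)$ and $\gamma=O(\mu^3)$. Its level $k$ is within $o(1)$ of the integer $\alpha\sqrt{n+3j}$, so the two are equal. Hence
$$\gamma=\alpha(\sqrt{n+3j}-\sqrt N).$$
This is $O(\mu^3)$ only if $N=n+3j$. ∎

Both $M_n$ and the maximum over equal non-zero coefficients are left-continuous step functions of $\alpha$. Equal coefficients therefore fail on an interval ending at each threshold in (iii).

## 5. An extension to symmetric random variables

Call a random vector $X=(X_1,\dots,X_n)$ *sign-symmetric* if its law is unchanged by changing the sign of any coordinate. Independent symmetric variables have this property. Let $Q_n(\alpha)$ denote the right side of (4.3), which is a finite maximum of explicit binomial sums.

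**COROLLARY.** *Suppose $X$ is sign-symmetric and $\alpha_0\le\alpha\le c_0\sqrt n$.*

(i) *If $|X_i|\le1$ for all $i$ and $\sum\theta_i^2=1$, then*
$$P\left\{\left|\sum\theta_iX_i\right|\ge\alpha\right\}\le2Q_n(\alpha).$$

(ii) *If $P\{X=0\}=0$ and $t_n$ is Student's statistic, allowed to take the values $\pm\infty$, then*
$$P\left\{|t_n|\ge\alpha\sqrt{\frac{n-1}{n-\alpha^2}}\right\}\le2Q_n(\alpha).$$

*Both bounds are attained by independent symmetric variables.*

**PROOF.** Following Efron (1969), condition on $|X_1|,\dots,|X_n|$. In (i), the sum becomes a combination of independent signs whose coefficient vector has norm at most $1$. In (ii), the event is $\{|\sum X_i|\ge\alpha|X|\}$, and the coefficient vector $(|X_i|/|X|)$ has norm $1$. Theorem 1 gives both bounds.

Let $m$ be the coefficient vector of an optimal $W_N$. Equality holds in (i) for $X=U$ and $\theta=m/|m|$, and in (ii) for $X_i=m_iU_i$. ∎

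## References

BENTKUS, V. and DZINDZALIETA, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* **21** 1231–1237.

EATON, M. L. (1974). A probability inequality for linear combinations of bounded random variables. *Ann. Statist.* **2** 609–613.

EFRON, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

KELLER, N. and KLEIN, O. (2022). Proof of Tomaszewski's conjecture on randomly signed sums. *Adv. Math.* **407** 108558.

MONTGOMERY-SMITH, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109** 517–522.

PINELIS, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368.

PINELIS, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.* **17**, no. 35, 1–22.

PINELIS, I. (2015). On the supremum of the tails of normalized sums of independent Rademacher random variables. *Statist. Probab. Lett.* **99** 131–134.

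VAALER, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** 183–216.

YU, L. (2025). On average distance, level-1 Fourier weight, and Chang's lemma. arXiv:2504.02593, revised version.

ZHUBR, A. V. (2012). On one extremal problem for $N$-cube. Cited as described in Pinelis (2015).
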